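# G-Computation When Treatment and Covariates React to Each Other Continuously

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The record of a patient in intensive care is a pair of curves. One is a physiological measurement, such as blood pressure. The other is the amount of drug delivered by a pump. Each curve reacts to the other at every instant. Suppose the rule governing the pump was chosen at random. An investigator would like to calculate, from many such records, what would have happened had every patient been treated by one specified rule.

When treatments and covariates alternate at finitely many times, the calculation is given by the G-computation formula of Robins (1986, 1987; 1997, Theorems 3.1 and 3.2). Its proof passes through the treatment times one by one. Gill and Robins (2001) extended the theorem to continuously distributed variables, and Gill and Robins (2004) conjectured a version for counting processes. Identification theorems for marked point processes were recently proved by Ryalen, Stensrud and Røysland (2026) and Ohlendorff et al. (2026). In all of this work the data form a sequence of separate events.

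Results for continuously varying data need further probabilistic structure. Sokol and Hansen (2014) study Markov systems driven by Lévy processes. Sun and Crawford (2022) require a semimartingale treatment and a structural model for its effect. Ying (2024) allows general paths, but assumes that confounding within short intervals is negligible in total variation and that the target law is absolutely continuous with respect to the observed law. Closest to our work in method are the conditional independence theorems for interacting equations with Brownian noise (Lacker, Ramanan and Wu, 2021; Boeken and Mooij, 2026) or fractional Brownian noise (Hu, Ramanan and Salkeld, 2024). These use likelihood ratios supplied by the noise.

We prove a G-computation theorem for continuous processes with no Markov, semimartingale, density or moment assumption. What matters is how quickly each process can react to the other. Suppose that changing one path by at most $\Delta$ changes the other's increment over an interval of length $h$ by at most a multiple of $h^\alpha\Delta$. This makes quantitative the idea, in Section 10 of Robins (1997), that a very short exposure should have little effect. Differential equations with Lipschitz coefficients and arbitrary additive noise have $\alpha=1$.

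We show that the critical exponent is $1/2$. If $\alpha>1/2$, randomization identifies the counterfactual distributions. Under positivity and continuity conditions, they are limits of the discrete G-computation formula applied to suitably perturbed data. The regime may be dynamic, and may be followed with probability zero. If $\alpha<1/2$, identification can fail. We construct two randomized trials with the same protocol and the same observed law. In the first, treatment affects nobody's outcome. In the second, the choice of regime moves the survival probability from about $1/4$ to about $3/4$.

Section 2 gives an example of the difficulty. Section 3 states the positive results and Section 4 the negative one. The longer proofs are in the appendices.

## 2. A Randomized Trial in Which Adjustment Fails

We begin with an idealized trial in which both reactions are instantaneous. For $|\lambda|\le1/2$ and $|w|\le1$, let $Q(\lambda,w)$ be the solution $x\in[-1,1]$ of $x+\lambda(x^2-1)/2=w$. Implicit differentiation gives

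$$|\partial Q/\partial\lambda|\le1,\qquad|\partial Q/\partial w|\le2.\tag{2.1}$$

A patient has an unmeasured sensitivity $v\ge0$, and the pump has a setting $b\in[0,1]$. A reading $\ell$ and a dose adjustment $a$ are determined by

$$\ell=Q(\kappa va,w),\qquad a=Q(\kappa b\ell,w'),\tag{2.2}$$

where $\kappa>0$ and $\kappa(v+b)\le1/2$. The patient's noise $w$ and the pump's noise $w'$ are independent and uniform on $[-1,1]$. By (2.1) and contraction, (2.2) has exactly one solution, so $(\ell,a)\mapsto(w,w')$ is a bijection of the square. Its Jacobian is the density of $(\ell,a)$ relative to the uniform law:

$$1+\kappa(v+b)\ell a+\kappa^2vb\left\{\ell^2a^2-\tfrac14(\ell^2-1)(a^2-1)\right\}.\tag{2.3}$$

Call $d$ independent pairs $(\ell_i,a_i)$ with common $(v,b)$ a *channel*. Let $\mu_s$ be the law of $d$ independent pairs with relative density $1+\kappa s\ell a$. Throughout, the distance between two laws is total variation, $\sup_E|P(E)-P'(E)|$.

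**Lemma 2.1:** Suppose $b\in\{0,1\}$, $v+b\le M$, $\kappa M\le1/2$ and $d=M/\kappa^2$. Put $T=9(\kappa d)^{-1}\sum_i\ell_ia_i$.

*(a)* $P(|T-v-b|>1/3)\le729/M$, both for the channel and under $\mu_{v+b}$.

*(b)* The law of the channel is within $\kappa M^{3/2}$ of $\mu_{v+b}$.

**Proof:** The expression in braces in (2.3) is even in $\ell$ and at most 1 in absolute value. Under either law, $T$ has mean $v+b$ and variance at most $81/M$. Chebyshev's inequality gives (a). The chi-square divergence for one pair is at most $2\kappa^4M^2$, so the Kullback–Leibler divergence for $d$ pairs is at most $2\kappa^2M^3$. Pinsker's inequality gives (b). ∎

Now let $v$ and $b$ be independent fair coins, and let survival be $Y=v$. Treatment is randomized and has no effect on $Y$. Take $M$ large and then $\kappa$ small. The channel reveals $v+b$ and almost nothing else, so the regression of $Y$ on the record is close to $(v+b)/2$. Averaging this regression over the records produced by a fixed setting $b$ gives about $1/4+b/2$. The correct answer is $1/2$.

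The trouble is that (2.3) is not a product of a patient's factor and a pump's factor, a feature of nonlinear simultaneous equations noted by Spirtes (1995). One might expect it to disappear once reactions take time to build up. We shall see that this depends on how fast they build up.

## 3. A Formal Theory for Continuous Feedback

### 3.1. The Observed Data

We observe $X=(L,A)$ and a real outcome $Y$. The covariate process $L$ and the treatment process $A$ are continuous paths on $[0,1]$ with values in Euclidean spaces. All treatment paths start at 0. We write $|\cdot|$ for the maximum norm, $\|x\|_t=\sup_{s\le t}|x(s)|$, $\|x\|=\|x\|_1$, and $x^t$ for the path stopped at $t$. Let $\mathcal F_t$ be generated by $X^t$, and fix a regular version $S(y\mid\ell,a)$ of $P(Y>y\mid L=\ell,A=a)$.

### 3.2. Responses, Regimes, and Counterfactual Data

**Definition:** Let $0<\alpha\le1$. A map $F$ from paths to paths is an *$\alpha$-response with constant $K$* if, for any two inputs $x,x'$, the difference $f=F(x)-F(x')$ satisfies

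$$f(0)=0,\qquad|f(t)-f(s)|\le K(t-s)^\alpha\|x-x'\|_t\quad(0\le s\le t\le1).\tag{3.1}$$

A response cannot anticipate its input. Note that (3.1) restricts only differences of outputs. The paths themselves may be arbitrarily rough.

A subject is described by an unobserved random element $U$. Given the treatment path $a$, the subject would have covariate path $\Phi(U,a)$ and outcome $y(U,a)$. We assume that each $\Phi(u,\cdot)$ is an $\alpha$-response, with a finite constant $K(u)$. A *regime* is a map $g$ from covariate paths to treatment paths such that $\|g(\ell)-g(\ell')\|_t\le K_g\|\ell-\ell'\|_t$ for all $t$. All spaces are standard Borel and all maps are jointly measurable.

**Lemma 3.1:** For each $u$ and $g$, the equations $\ell=\Phi(u,a)$, $a=g(\ell)$ have a unique solution $X_g(u)$. There is a finite $C(u)$, depending only on $K(u),K_g,\alpha$, such that whenever $\ell=\Phi(u,a)$,

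$$\|(\ell,a)-X_g(u)\|_t\le C(u)\|a-g(\ell)\|_t.\tag{3.2}$$

**Proof:** Choose $h$ with $K(u)K_gh^\alpha\le1/2$. The map $\ell\mapsto\Phi(u,g(\ell))$ is a contraction on the continuations to $[s,s+h]$ of a solution on $[0,s]$. This gives existence, uniqueness and measurability. Let $e(t)$ be the $\|\cdot\|_t$-distance from $\ell$ to the covariate part of $X_g(u)$. Then $e(0)=0$ and, for $s\le t\le s+h$,

$$e(t)\le e(s)+K(u)h^\alpha\|a-g(\ell)\|_t+e(t)/2.$$

Iterating this bound and using the Lipschitz property of $g$ gives (3.2). ∎

The counterfactual data are $(L_g,A_g)=X_g(U)$ and $Y_g=y(U,A_g)$. We write $F^g$ for the law of $L_g$.

### 3.3. Randomization and the G-Computation Formula

Let $\xi$ collect all the random numbers used in assigning treatment. When $\xi=z$, treatment follows a regime $g_z$. Neither $\xi$ nor the maps $g_z$ need be known to the analyst.

**Definition:** The study is a *trial of order $\alpha$* if $\xi$ is independent of $U$, every $\Phi(u,\cdot)$ and every $g_z$ is an $\alpha$-response, and the observed data are $(X,Y)=(X_g(U),Y_g)$ with $g=g_\xi$.

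**Example (3.1):** Let

$$L(t)=N_1(t)+\int_0^t\mu\{L(s),A(s),H(s)\}\,ds,\qquad A(t)=N_2(t)+\int_0^t\nu\{L(s),A(s)\}\,ds,$$

where $\mu,\nu$ are Lipschitz and $H$ is an unmeasured state of health. The continuous processes $U=(N_1,H)$ and $\xi=N_2$ may have any laws with $N_2(0)=0$, provided they are independent. Gronwall's inequality shows that this is a trial of order 1.

Our main identification result is the following. It places no continuity condition on the outcome.

**Theorem 3.1:** Consider a trial of order $\alpha>1/2$.

*(i)* For almost every value $z$ of $\xi$, with $g=g_z$, the conditional survivor function of $Y_g$ given $L_g=\ell$ is $S(y\mid\ell,g(\ell))$. Hence

$$P(Y_g>y)=\int S\{y\mid\ell,g(\ell)\}\,dF^g(\ell).\tag{3.3}$$

*(ii)* Let a second trial of order $\alpha$ have the same law of $(X,Y)$. Its subjects, responses and assignment mechanism may all differ from those of the first. Then, for almost every $z$, the law of $(L_g,Y_g)$ under $g=g_z$ is the same in the two trials.

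**Remark:** Part (i) corresponds to Eqs. (3.5) and (3.9) of Robins (1997). Part (ii) says that the integrating measure $F^g$ is also determined by the observed law, although there are no one-step transition densities from which to build it.

### 3.4. The G-Computation Algorithm

We now compute the law of $(L_g,Y_g)$ for a specified regime. Sampling on a grid generally destroys sequential randomization (Zhang, Joffe and Small, 2011). We restore it, in the limit, by adding artificial noise that is much smaller at early times than at late times.

Fix a resolution $m\ge1$. Let $\omega$ be the modulus of continuity of $X$. Put $n=m2^r$, where $r\ge0$ is the least integer for which

$$P\{\omega(2/n)>4^{-m}\}\le1/m.\tag{3.4}$$

Let $\theta=(\alpha-1/2)/2$ and $\Lambda(s)=(1-|2s-1|)_+$. With independent standard normal coefficients, put

$$\zeta(s)=\eta_0s+\sum_{i=0}^{r-1}2^{-i\theta}\sum_{k=0}^{2^i-1}\eta_{ik}\Lambda(2^is-k),\qquad0\le s\le1,$$

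and extend $\zeta$ to be constant on either side of $[0,1]$. Let $\zeta_1,\dots,\zeta_m$ have the dimension of $X$, all their coordinates being independent copies of $\zeta$, independent of the trial. Define

$$Z(t)=\sum_{j=1}^m\sigma_j\zeta_j(mt-j+1),\qquad\sigma_j=2^{j-2m}.$$

The *perturbed data* are $Y$ and $\tilde X_k=X(k/n)+Z(k/n)$ for $0\le k\le n$. For a sequence $x=(x_0,\dots,x_n)$, let $Jx$ be the piecewise linear path equal to $x_0$ at 0 and to $x_{k-1}$ at $k/n$. Overbars denote histories.

Given $\tilde X_0$, the remaining $\tilde X_k$ have a positive density $qp$, where

$$q=\prod_{k=1}^nf(\ell_k\mid\bar\ell_{k-1},\bar a_{k-1}),\qquad p=\prod_{k=1}^nf(a_k\mid\bar\ell_k,\bar a_{k-1}).$$

A *plan* is any product $\pi=\prod_k\pi_k(a_k\mid\bar\ell_k,\bar a_{k-1})$ of conditional densities. The discrete G-computation formula assigns to it the law

$$B_\pi=F(dy\mid\bar\ell_n,\bar a_n)\prod_{k=1}^n\left\{f(\ell_k\mid\bar\ell_{k-1},\bar a_{k-1})\,\pi_k(a_k\mid\bar\ell_k,\bar a_{k-1})\,d\ell_k\,da_k\right\}F(d\ell_0).\tag{3.5}$$

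Its density relative to the law of the perturbed data is $W_\pi=\pi/p$.

**Definition:** A plan $\pi$ is a *$(\delta,c)$-approximation* to $g$ if

$$B_\pi\{\|Ja-g(J\ell)\|>\delta\ \text{ or }\ W_\pi>c\}\le\delta.$$

The regime $g$ is *evaluable* if, for every $\delta>0$, there is a finite $c$ such that $(\delta,c)$-approximations exist for all large $m$.

We borrow the word from Gill and Robins (2001). Both (3.5) and evaluability are defined by the observed law.

**Theorem 3.2:** In a trial of order $\alpha>1/2$, let $g$ be evaluable, and suppose that $y(U,\cdot)$ is almost surely continuous at $A_g$. For each $\delta$, choose any $(\delta,c)$-approximations $\pi(\delta,m)$, with $c$ not depending on $m$. Then for every bounded Lipschitz function $\phi$,

$$\lim_{\delta\to0}\limsup_{m\to\infty}\left|\int\phi(J\ell,y)\,dB_{\pi(\delta,m)}-E\phi(L_g,Y_g)\right|=0.\tag{3.6}$$

In particular, the law of $(L_g,Y_g)$ is identified among trials satisfying these assumptions.

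### 3.5. Positivity

Let $D=A-g(L)$ be the observed deviation from $g$. For $s<t$, the path

$$a^*(v)=g(L^s)(v)+D(s)\frac{t-v}{t-s},\qquad s\le v\le t,$$

is the treatment that would return the subject to the regime by time $t$ if the covariates stood still.

**Theorem 3.3:** In a trial of order $\alpha>1/2$, each of the following conditions implies that $g$ is evaluable.

*(a)* For each $\delta>0$ there is a set $E$ with $P(\xi\in E)>0$ and $P(\|D\|>\delta\mid\xi\in E)\le\delta$.

*(b)* The maps $g$ and $g_z$ are $\alpha$-responses with a common constant $K'$. Further, there are $R,\delta_0>0$ such that, for all $s<t$ and $\delta>0$, almost surely on $\{\|D\|_s<\delta_0\}$,

$$P\Big(\sup_{[s,t]}|A-a^*|<\delta,\ \sup_{[s,t]}|L-L(s)|\le R\ \Big|\ \mathcal F_s\Big)>0.\tag{3.7}$$

**Remark:** Condition (3.7) concerns only the observed law and requires no lower bound on the probability. It holds for every $g$ if $X$ has conditional full support, that is, if every continuous continuation of the past lies in the conditional support of the future.

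**Example (3.1), continued:** Let the coordinates of $N_1,N_2$ be independent fractional Brownian motions with any Hurst indices, independent of $H$. They have conditional full support (Guasoni, Rásonyi and Schachermayer, 2008). Given $H$ and the past noise, the equations map continuations of the noise homeomorphically onto continuations of $X$. Thus $X$ has conditional full support, and every regime that is a 1-response is evaluable. This includes every non-dynamic regime.

**Remark:** For finitely valued data, the identification of $Y_g$ in Theorem 3.2 of Robins (1997) is a special case. Let $\xi$ be a table holding an independent treatment draw for each history, taken from its observed conditional law. Let $U$ hold $Y_g$ and a table of covariate draws. These are drawn given the history and $Y_g$ if the history is compatible with $g$, and given the history alone otherwise. Robins' three assumptions ensure that the tables reproduce the observed law and that following $g$ produces $Y_g$. Now display the successive variables as the heights of successive triangular pulses. A function on a finite set has a Lipschitz extension, so we obtain a trial of order 1 with a continuous outcome, in which (a) holds.

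## 4. Failure below the Exponent 1/2

An informal count explains the exponent. One exchange between patient and pump within time $h$ has gain $h^{2\alpha}$, and there is room for $1/h$ exchanges. If $\alpha<1/2$, their total can be large enough to reproduce the effect seen in Section 2. The following theorem shows that this actually occurs.

**Theorem 4.1:** Let $0<\alpha<1/2$ and $\epsilon>0$. There are two trials of order $\alpha$, with scalar $L$ and $A$, binary $Y$, and all response constants equal to 1, that have the same covariate responses, the same assignment mechanism and the same law of $(X,Y)$. There is also a fair coin $b_*=b_*(\xi)$, and the following hold.

*(i)* In the first trial, $Y_g=Y$ for every regime, and $P(Y=1)=1/2$.

*(ii)* For $z$ outside a set of probability at most $\epsilon$, with $g=g_z$,

$$\left|\int S\{0\mid\ell,g(\ell)\}\,dF^g(\ell)-\frac14-\frac{b_*(z)}2\right|\le\epsilon.$$

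*(iii)* In the second trial, this integral equals $P(Y_g=1)$.

Thus both parts of Theorem 3.1 fail for every $\alpha<1/2$. Formula (3.3) is wrong in the first trial even when the true $F^g$ is supplied. No amount of data distinguishes the sharp null hypothesis from the large effect in the second trial, even if the protocol is known.

**Remark:** The outcome in the second trial is only a measurable function of treatment. Appendix 3 also gives alternatives that satisfy the continuity condition of Theorem 3.2, have nearly the same effect, and have observed laws arbitrarily close to that of the first trial. We do not claim exact equality of the observed laws for those alternatives.

**Remark:** The case $\alpha=1/2$ remains open. Our theorems concern continuous paths, so they do not contain the point process results cited in Section 1. They assume randomization with respect to the whole of $U$, which is stronger than exchangeability for a single $Y_g$. They concern identification and give no rates of estimation.

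## Appendix 1: Approximation by a Discrete Trial

Throughout this appendix $\alpha>1/2$, and $C_0$ denotes constants depending only on $\alpha$ and the dimensions. The largest absolute value of $2^i$ standard normals has $L^2$ norm $O(\sqrt{i+1})$. Hence $E\|\zeta_j\|^2\le C_0$, uniformly in $r$, and

$$\|J\tilde X-X\|\le\omega(2/n)+\|Z\|\to0\quad\text{in probability}.\tag{A1.1}$$

For fixed $(u,z)$ and a sequence $x=(\ell,a)$, put

$$G_k(x)=\{\Phi(u,Ja)(k/n),\ g_z(J\ell)(k/n)\}.$$

Because $J$ has a one-step delay, $G_k$ depends only on $x_0,\dots,x_{k-1}$. Define the *auxiliary trial* recursively by $\hat X_0=X(0)$ and $\hat X_k=G_k(\hat X)+Z(k/n)$, with $(u,z)=(U,\xi)$.

Given $(U,\xi)=(u,z)$, the density of $(\hat X_1,\dots,\hat X_n)$ is $q_up_z$. Here $q_u$ is the normal density of the covariate noise, evaluated at the grid values of $\ell-\Phi(u,Ja)$. By the chain rule, it is a product of conditional densities of $\ell_k$ given $(\bar\ell_{k-1},\bar a_{k-1})$. Similarly $p_z$, the density of the treatment noise at $a-g_z(J\ell)$, is a plan. Consequently:

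- $U$ and $\xi$ are independent given $\hat X$.
- The density of $\hat X$ given $\ell_0$ is $\hat q\hat p$, where $\hat q=E[q_U\mid L(0)=\ell_0]$ and $\hat p=Ep_\xi$.

Boeken and Mooij (2026) transfer independence from a discrete scheme by convergence in total variation, using the Brownian noise of their model. Our added noise permits such a transfer whatever the law of the model.

**Lemma A1.1:** The distance $\tau_m$ between the laws of $(U,\xi,\tilde X)$ and $(U,\xi,\hat X)$ tends to zero.

**Proof:** Fix $(u,z)$ with $\omega(2/n)\le4^{-m}$, and let $K$ be the larger of the two response constants. Let $x$ be the vector of grid values of $X$. Regard $Z$ as a normal vector indexed by $k=1,\dots,n$, with covariance $\Sigma$.

The triangular bijection $v\mapsto v-G(v)$ sends $\hat X$ to $Z$. It sends $\tilde X$ to $Z+\Delta$, where $\Delta=x-G(x+Z)$. Since $\Delta_k$ depends only on earlier values of $Z$, the map $Z\mapsto Z+\Delta$ is a bijection preserving Lebesgue measure. The Kullback–Leibler divergence of the law of $Z+\Delta$ from that of $Z$ is therefore

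$$E[\Delta'\Sigma^{-1}Z]+\tfrac12E[\Delta'\Sigma^{-1}\Delta].$$

Each coordinate of $\Sigma^{-1}Z$ is centered and independent of all the other coordinates of $Z$. So the first term vanishes.

To bound the second, note that $\Delta$ consists of the grid values of

$$f=\{\Phi(u,A)-\Phi(u,J\tilde A),\ g_z(L)-g_z(J\tilde L)\}.$$

By (3.1), $f(0)=0$, and on the block $[(j-1)/m,j/m]$ the function $f$ is $\alpha$-Hölder with constant

$$H_j=K\Big(4^{-m}+\sum_{i\le j}\sigma_i\|\zeta_i\|\Big).$$

The $\sigma_i$ grow geometrically, so $EH_j^2\le C_0K^2\sigma_j^2$.

The functions multiplying the standard normal coefficients of $Z$ form a basis for the grid functions vanishing at 0. The quantity $\Delta'\Sigma^{-1}\Delta$ is the sum of the squared coefficients of $\Delta$ in this basis. On block $j$, the linear coefficient is the increment of $f$ divided by $\sigma_j$. A level-$i$ coefficient is the value of $f$ at the midpoint of an interval of length $(m2^i)^{-1}$, minus its average at the endpoints, divided by $\sigma_j2^{-i\theta}$. Hence

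$$E[\Delta'\Sigma^{-1}\Delta]\le C_0\sum_{j=1}^m\frac{EH_j^2}{\sigma_j^2}\,m^{-2\alpha}\Big(1+\sum_{i\ge0}2^{i(1-2\alpha+2\theta)}\Big)\le C_0K^2m^{1-2\alpha}.$$

Pinsker's inequality and (3.4) give

$$\tau_m\le m^{-1}+E\min(1,C_0Km^{1/2-\alpha})\to0.\qquad∎$$

We shall use an elementary inequality. Let $P_1,P_2$ be laws of $(V,O)$ at distance $\tau$, with $0\le V\le1$. Let $e_1,e_2$ be the regressions of $V$ on $O$, taken with values in $[0,1]$. Then

$$E_1|e_1-e_2|\le2\tau.\tag{A1.2}$$

Indeed, $(V-e_2)\operatorname{sign}(e_1-e_2)$ lies in $[-1,1]$. Its mean is $E_1|e_1-e_2|$ under $P_1$ and zero under $P_2$.

**Lemma A1.2:** Let $\chi(u,z,x)\in[0,1]$ be continuous in the path $x$ and depend on it only through $x^t$. Let $e_m$ be the regression of $\chi(U,\xi,J\hat X)$ on $\hat X_0,\dots,\hat X_{\lfloor nt\rfloor}$. Then

$$e_m(\tilde X)\to V_t:=E[\chi(U,\xi,X)\mid\mathcal F_t]\quad\text{in }L^1.$$

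**Proof:** Let $O_m=(\tilde X_0,\dots,\tilde X_{\lfloor nt\rfloor})$. By Lemma A1.1, (A1.2) and (A1.1), we may replace $e_m(\tilde X)$ by $E[\chi(U,\xi,X)\mid O_m]$. This equals $E[V_t\mid O_m]$, since $O_m$ is a function of $X^t$ and independent noise.

Choose a bounded continuous $\varphi$ with $E|V_t-\varphi(X^t)|<\epsilon$. The variable $\varphi((J\tilde X)^t)$ is a function of $O_m$ and converges in $L^1$ to $\varphi(X^t)$. Thus $\limsup_mE|E[V_t\mid O_m]-V_t|\le2\epsilon$. ∎

Write $P^W$ for the measure with density $W$ relative to $P$.

**Lemma A1.3:** We have $(\hat p/p)(\tilde X)\to1$ in probability. Moreover, for any plan $\pi$ and any $c>0$, with $W=W_\pi(\tilde X)$, the laws of $U$ under $P^W$ and $P$ are at distance at most

$$B_\pi(W_\pi>c)+3c\sqrt{\tau_m}.$$

**Proof:** The first step is the Hellinger argument for communication protocols of Bar-Yossef et al. (2004). Each of $qp$, $q\hat p$, $\hat qp$ and $\hat q\hat p$ is a probability density relative to $F(d\ell_0)$ times Lebesgue measure. Also,

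$$1-\tau_m\le\int\sqrt{qp\hat q\hat p}\le\tfrac12\int q\sqrt{p\hat p}+\tfrac12\int\hat q\sqrt{p\hat p}.$$

Both integrals on the right are at most 1, so each is at least $1-2\tau_m$. Two laws with Hellinger affinity $\rho$ are at distance at most $\sqrt{2(1-\rho)}$. Therefore

$$\int q(\hat p-p)_+\le2\sqrt{\tau_m},\qquad\int\hat q(\hat p-p)_+\le2\sqrt{\tau_m}.$$

The first bound proves the first assertion. For the second assertion, let $E$ be any set of values of $U$. Passing to the auxiliary trial and using $\hat p\le p+(\hat p-p)_+$ gives

$$\begin{aligned}P^W(U\in E,\ W\le c)&\le c\tau_m+E\Big[1_E(U)\int q_U\hat p\,W_\pi1\{W_\pi\le c\}\Big]\\&\le c\tau_m+E\Big[1_E(U)\int q_U\pi\Big]+c\int\hat q(\hat p-p)_+.\end{aligned}$$

Inside the expectations, $\ell_0=L(0)$ is held fixed. Since $\int q_U\pi=1$, the last line is at most $P(U\in E)+3c\sqrt{\tau_m}$. Add $P^W(W>c)$. ∎

**Lemma A1.4:** Let $0=s_0<\dots<s_I=1$. For $j<I$, let $\chi_j(z,x)\in[0,1]$ be continuous in $x$ and depend on it only through $x^{s_j}$. Suppose that the denominators in

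$$W=\prod_{j<I}\frac{E[\chi_j(\xi,X)\mid\mathcal F_{s_{j+1}}]}{E[\chi_j(\xi,X)\mid\mathcal F_{s_j}]}\tag{A1.3}$$

are almost surely positive. Then there are plans $\pi^{(m)}$ with $W_{\pi^{(m)}}(\tilde X)\to W$ in $L^1$. Further, in every trial of order $\alpha$ with the same law of $X$, weighting by $W=W(X)$ leaves the law of that trial's $U$ unchanged.

**Proof:** Successive conditioning gives $EW=1$. Put $k_j=\lfloor ns_j\rfloor$, and let $p_z^{(k)}$ be the product of the first $k$ factors of $p_z$. For $k_j<k\le k_{j+1}$, define

$$\pi_k=\frac{E[\chi_j(\xi,Jx)\,p_\xi^{(k)}]}{E[\chi_j(\xi,Jx)\,p_\xi^{(k-1)}]},$$

where the expectations are over $\xi$ with $x$ fixed. If $E\chi_j(\xi,Jx)=0$, replace $\chi_j$ by 1. Since $\chi_j(z,Jx)$ involves only $x_0,\dots,x_{k_j}$, each $\pi_k$ is a conditional density of $a_k$.

In the auxiliary trial, the regression of $\chi_j$ on the data through $k$ is $e_{j,k}=E[\chi_jp_\xi^{(k)}]/E[p_\xi^{(k)}]$. Wherever the denominators are positive, telescoping gives

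$$\pi/\hat p=\prod_je_{j,k_{j+1}}/e_{j,k_j}.$$

Lemmas A1.2 and A1.3 now show that $W_\pi(\tilde X)\to W$ in probability. All these variables are nonnegative with mean one, so the convergence holds in $L^1$. In particular,

$$\lim_{c\to\infty}\limsup_mB_\pi(W_\pi>c)=0.\tag{A1.4}$$

Once the plans are fixed, these conclusions involve only the law of $(X,\tilde X)$. They therefore hold in any other trial with the same law of $X$. Apply Lemma A1.3 in that trial, and let $m$ and then $c$ tend to infinity. ∎

## Appendix 2: Proofs of the Theorems of Section 3

**Proof of Theorem 3.1:** Apply Lemma A1.2 with $t=1$ to an indicator of $U$, an indicator of $\xi$, and their product. Conditional independence in the auxiliary trial passes to the limit, so $U$ and $\xi$ are independent given $X$. The same then holds for $Y=y(U,A)$ and $\xi$. Given $\xi=z$, the law of $(X,Y)$ is that of $(X_{g_z}(U),Y_{g_z})$. Uniqueness of disintegration gives (i).

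For (ii), mark the second trial with primes. Construct $(\xi,X,U')$ so that $(\xi,X)$ has its law in the first trial, $(U',X)$ has its law in the second, and $\xi$ and $U'$ are independent given $X$.

If $P(\xi\in E)>0$, use Lemma A1.4 with $I=1$ and $\chi_0=1_E(z)$. Since $\xi$ is independent of $\mathcal F_0$, the weight is $W=P(\xi\in E\mid X)/P(\xi\in E)$. For any set $E'$, the lemma gives

$$P(\xi\in E,U'\in E')=P(\xi\in E)\,E[W1_{E'}(U')]=P(\xi\in E)P(U'\in E').$$

Thus $\xi$ and $U'$ are independent.

Almost surely $L=\Phi'(U',A)$ and $A=g_\xi(L)$, so $X=X'_{g_\xi}(U')$ by Lemma 3.1. Put $Y'=y'(U',A)$. Given $\xi=z$, the pair $(X,Y')$ then has the second trial's counterfactual law under $g_z$. On the other hand, $Y'$ is independent of $\xi$ given $X$, and has the same conditional law given $X$ as $Y$. Hence $(\xi,X,Y')$ and $(\xi,X,Y)$ have the same law. Conditioning on $\xi$ proves (ii). ∎

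**Proof of Theorem 3.2:** We may assume $0\le\phi\le1$. Fix $\delta$ and let $W=W_{\pi(\delta,m)}(\tilde X)$. The integral in (3.6) is the $P^W$-mean of $\phi(J\tilde L,Y)$.

On $\{W\le c\}$ we have $P^W\le cP$. By (A1.1) and the definition of an approximation, the event

$$\|A-g(L)\|\le2\delta,\qquad\|J\tilde L-L\|\le\delta$$

has $P^W$-probability at least $1-\delta-o(1)$. On this event, (3.2) gives $|\phi(J\tilde L,Y)-\phi(L_g,Y_g)|\le\Omega_\delta(U)$. Here $\Omega_\delta(u)$ is the oscillation of $(\ell,a)\mapsto\phi(\ell,y(u,a))$ on the closed ball of radius $(2C(u)+1)\delta$ about $X_g(u)$. It is universally measurable, being a supremum of a Borel function over a Borel section.

Both $\Omega_\delta(U)$ and $\phi(L_g,Y_g)$ are functions of $U$ with values in $[0,1]$. By Lemma A1.3, weighting changes their means by at most $\delta+o(1)$. The limit superior in (3.6) is therefore at most $3\delta+E\Omega_\delta(U)$. This tends to zero by the continuity assumption and dominated convergence. ∎

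**Proof of Theorem 3.3:** It suffices to find, for each $\delta$, a weight of the form (A1.3) with $P^W(\|D\|>\delta/2)\le\delta/2$. By $L^1$ convergence, (A1.1) and (A1.4), the plans of Lemma A1.4 are then $(\delta,c)$-approximations for some $c$ and all large $m$. Under (a), take $I=1$ and $\chi_0=1_E$, with $E$ chosen for $\delta/2$.

Under (b), fix $0<\eta\le\min(1,\delta,\delta_0)/20$. Put $C_1(U)=2\max\{\|L_g\|,C(U)\}$. Choose $h=1/I$ so small that

$$K'h^\alpha R\le\eta,\qquad P\{4K'h^\alpha C_1(U)>\eta\}\le\eta.$$

Let $s_j=jh$, and let $a_j^*(x)$ be the path $a^*$ for the interval $[s_j,s_{j+1}]$, computed from $x=(\ell,a)$. Define

$$\Gamma_j(z,x)=\sup_{[s_j,s_{j+1}]}|g_z(\ell^{s_j})-a_j^*(x)|,$$

$$\chi_j=\min\left[1,\ \Big(1-\frac{\Gamma_j}{2\eta}\Big)_++\Big(\|a-g(\ell)\|_{s_j}-\frac{\delta_0}2\Big)_+\right].$$

Let $o_j=\sup_{[s_j,s_{j+1}]}|L-L(s_j)|$. On this interval, (3.1) gives

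$$|A-g_\xi(L^{s_j})|\le K'h^\alpha o_j,\qquad|g(L)-g(L^{s_j})|\le K'h^\alpha o_j.\tag{A2.1}$$

On $\{\|D\|_{s_j}<\delta_0\}$, (3.7) with tolerance $\eta$ shows that $\Gamma_j<2\eta$ with positive conditional probability. Elsewhere, the second term of $\chi_j$ is positive. So Lemma A1.4 applies.

By (A2.1), $\Gamma_j<2\eta$ implies the event $E_j$ that

$$\left|D(v)-D(s_j)\frac{s_{j+1}-v}h\right|\le2\eta+2K'h^\alpha o_j\quad\text{for all }v\in[s_j,s_{j+1}].$$

Thus $\chi_j$ vanishes outside $E_j\cup\{\|D\|_{s_j}>\delta_0/2\}$. This event belongs to $\mathcal F_{s_{j+1}}$, so it has $P^W$-probability one.

By (3.2), $o_i\le C_1(U)(1+\|D\|_{s_{j+1}})$ for $i\le j$. Also $D(0)=0$. If $4K'h^\alpha C_1(U)\le\eta$ and $E_0,\dots,E_j$ hold, then

$$\|D\|_{s_{j+1}}\le4\eta+\eta(1+\|D\|_{s_{j+1}}),$$

whence $\|D\|_{s_{j+1}}\le10\eta\le\delta_0/2$. By induction, $\|D\|\le10\eta\le\delta/2$ holds $P^W$-almost surely on $\{4K'h^\alpha C_1(U)\le\eta\}$. Weighting preserves the law of $U$, so that event has $P^W$-probability at least $1-\eta$. ∎

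## Appendix 3: Proof of Theorem 4.1

We first describe the idea. A patient who knows $v$ can recover $b$ from a channel of Section 2. If $v$ is spread over many values, the analyst cannot. Hiding a message behind the receiver's own noise is familiar from the two-way wiretap channel (Tekin and Yener, 2008) and from the key exchange proposed by Kish (2006). Bennett and Riedel (2013) showed that transients and propagation delays expose the secret in the latter scheme.

We avoid transients by starting each exchange exactly at its equilibrium. The patient learns that equilibrium from earlier, faster exchanges. These accumulate at time 0, as do the stages in the example of Tsirelson (1975). The notation below is independent of Appendices 1 and 2.

**Parameters and random variables.** Since $\alpha<1/2$, we can choose an integer $k\ge3$ with

$$2k-2>\alpha(4k+5).\tag{A3.1}$$

Let $N_1$ be a large integer, $N_{n+1}=N_n^{4k+5}$, and $\eta=\sum_n1/N_n$. Within stage $n$, write

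$$N=N_n,\qquad M=N^2,\qquad\kappa=N^{-2k},\qquad d=N^{4k+2}.$$

Then $d=M/\kappa^2$, $\kappa M\le1/2$ and $\kappa M^{3/2}\le1/M$.

Stage $n$ has $N$ channels, each with $d$ *cells*. Each cell has uniform variables $w,w'$ as in (2.2). Each channel has a variable $v$ uniform on $\{0,\dots,M-1\}$, except that the first channel of stage 1 has $v=v_*$ uniform on $\{0,1\}$. Let $b_*$ be a fair coin. All these variables are independent. Let $U$ consist of the $v$'s and $w$'s, and $\xi$ of $b_*$ and the $w'$'s. In the first trial put $y(U,a)=v_*$. This gives (i).

The bits $b$ of the channels of stage $n$ form *message $n$*. Message 1 is $(b_*,0,\dots,0)$. Message $n+1$ consists of message $n$, followed by the first $N_n$ binary digits of $(1+w')/2$ for every cell of stages $1,\dots,n$, followed by zeros. There is room, since at most $3N_n^{4k+4}\le N_{n+1}$ bits are needed.

**The responses.** Stage $n$ occupies the interval $[\sum_{i>n}1/N_i,\ \sum_{i\ge n}1/N_i]$, so higher stages come earlier. Give each of its cells $2N$ consecutive slots of length $h=1/(2N^{4k+5})$. They form rounds $i=1,\dots,N$, each consisting of a covariate slot followed by a treatment slot. Round $i$ has scale $s_i=2^{i-N}/N$.

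To *display* a number $x\in[-1,1]$ is to output a symmetric triangular pulse of height $s_ix$ on the slot. Each output path is zero outside its own slots. The *reading* of a slot is the input path's value at its midpoint, divided by $s_i$ and truncated to $[-1,1]$. The following rules define $g_z$ and $\Phi(u,\cdot)$ on all input paths.

1. In each round, the pump displays $Q(\kappa bx,w')$, where $x$ is the reading of that round's covariate slot.

2. In each round $i\ge2$, the patient displays $Q(\kappa vx,w)$, where $x$ is the reading of the treatment slot of round $i-1$.

3. For each channel, let $x_c$ be the reading of the last treatment slot of cell $c$. The patient computes
$$\hat T=\frac9{\kappa d}\sum_cx_cQ(\kappa vx_c,w_c).$$
The *decoded bit* is $3(\hat T-v)-1$, truncated to $[0,1]$.

4. For a cell of stage $n$, let $\hat b$ be the decoded copy of its bit in stage $n+1$. Let $\hat w'=-1+2\sum_{j\ge1}2^{-j}\hat e_j$, where $\hat e_j$ is the decoded $j$th digit, taken from the lowest stage $i>n$ with $N_{i-1}\ge j$. In round 1, the patient displays the $\ell$-component of the solution of (2.2) with parameters $(v,w,\hat b,\hat w')$.

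Every pulse depends only on earlier input. The pulses of stage $n$ have height at most $1/N_n$, so the outputs are continuous at 0.

**Verification of (3.1).** It suffices to show that each pulse height in stage $n$ is a Lipschitz function of the earlier input, with constant at most

$$\lambda_n=\tfrac12(h/2)^\alpha=\tfrac12(4N^{4k+5})^{-\alpha}.$$

Then (3.1) holds with constant $1/2$ within a slot. The outputs vanish at the endpoints of the slots, so it holds with constant 1 everywhere.

By (2.1), the constants for rules 1 and 2 are at most $\kappa$ and $2\kappa M=2N^{2-2k}$. By (A3.1), both are below $\lambda_n$ when $N_1$ is large.

A decoded bit of stage $n$ has Lipschitz constant at most $54N/\kappa\le N_{n+1}$. Hence, in rule 4, $\hat b$ has constant at most $N_{n+2}$. For large $N_1$, $\hat w'$ has constant at most

$$2N_{n+2}+2\sum_{i\ge n+2}2^{-N_{i-2}}N_{i+1}\le3N_{n+2}.$$

For two solutions of (2.2) with the same $(v,w)$, (2.1) gives

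$$|\Delta\ell|\le\tfrac12|\Delta a|,\qquad|\Delta a|\le\tfrac12(|\Delta b|+|\Delta\ell|)+2|\Delta w'|.$$

So $|\Delta\ell|\le(|\Delta b|+4|\Delta w'|)/3$. The pulse height in rule 4 therefore has constant at most $5N_{n+2}2^{1-N}/N$. Since $N_{n+2}$ is a fixed power of $N$, this too is below $\lambda_n$ when $N_1$ is large.

We thus have a trial of order $\alpha$. By Lemma 3.1, it has a unique observed path $X$.

**The observed path.** In every cell, solve (2.2) with the true $(v,w,b,w')$. Let $X^*$ be the path that displays this solution in all $N$ rounds. Message $n$ is independent of the variables $v,w,w'$ of stage $n$. So Lemma 2.1(a) shows that rule 3, applied to $X^*$, decodes every bit of every stage correctly, except with probability at most

$$\sum_nN_n\cdot729/N_n^2=729\eta.$$

When all bits are decoded correctly, $\hat b=b$ and $\hat w'=w'$ in every cell. Then $X^*$ satisfies rules 1, 2 and 4. By uniqueness,

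$$P(X\ne X^*)\le729\eta.\tag{A3.2}$$

**What the analyst can learn.** Consider any channel other than the first. The laws of $v$ and $v+1$ are at distance $1/M$. By Lemma 2.1(b), for either value of its bit, the law of the channel is within $2/M$ of the fixed law $M^{-1}\sum_{s=0}^{M-1}\mu_s$.

List the channels in order of increasing stage. The bit of each is determined by $b_*$ and the variables of channels earlier in the list, while its own $v,w,w'$ are independent of those. The distances therefore add along the list. The first channel is within $1/M$ of $\mu_{v_*+b_*}$. Hence, given $(v_*,b_*)$, the law of $X^*$ is within $2\eta$ of a law depending only on $s_*=v_*+b_*$. The bound holds for each finite list, and so on the $\sigma$-field that the lists generate.

Let $P^\circ$ be the corresponding ideal law of $(v_*,b_*,X)$. By (A3.2), it is within $731\eta$ of the true law. Under $P^\circ$, $X$ is independent of $v_*$ given $s_*$, and $E^\circ[v_*\mid s_*]=s_*/2$. Thus $E^\circ[v_*\mid X]=E^\circ[s_*/2\mid X]$. By Lemma 2.1(a), $s_*$ can be read from the first channel except with probability $O(\eta)$, so

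$$E^\circ\big|E^\circ[v_*\mid X]-s_*/2\big|=O(\eta).$$

Here and below the implied constants are absolute.

Put $e(x)=S(0\mid x)$, a version of $E[v_*\mid X=x]$. By (A1.2) and the closeness of the two laws, $E|e(X)-s_*/2|=O(\eta)$. Conditioning on $\xi$, which is independent of $v_*$, gives

$$E\left|\int e\{\ell,g_\xi(\ell)\}\,dF^{g_\xi}(\ell)-\frac14-\frac{b_*}2\right|=O(\eta).$$

Take $N_1$ so large that the right side is at most $\epsilon^2$. Markov's inequality proves (ii).

**The second trial.** Append to $U$ an independent variable $V$, uniform on $[0,1]$. Define the outcome under treatment $a$ to be

$$1\{V<e(\Phi(U,a),a)\}.$$

The law of $X$ is unchanged, and the regression of the binary outcome on $X$ is again $e$. The two observed laws are therefore equal, and (iii) holds by construction. ∎

Finally, replace $e$ in the last display by a continuous function with values in $[0,1]$ that is within $\epsilon'$ of $e$ in $L^1$. The outcome is then almost surely continuous at $A_g$, for each $g$. The observed law changes by at most $\epsilon'$. So does $P(Y_{g_z}=1)$, on average over $z$. This gives the alternatives mentioned in Section 4.
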